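# LIMITS OF LEARNED DENSITY-RATIO BASES FOR ENTROPIC OPTIMAL TRANSPORT UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density ratio model lets two samples share information when estimating entropic optimal transport (EOT), but a wrong model leaves a bias that more data do not remove. We ask how small this bias can be made with $p$ basis functions chosen after seeing the pooled, unlabeled distribution. We consider quadratic cost on $[-1,1]^d$, fixed sampling fractions, and the worst-case population bias over density ratios in $[1/3,3]$. For $d\ge3$ and regularization $\varepsilon$ below a small multiple of $p^{-2/d}$, the optimal bias has exact order $p^{-2/d}$. For $d=2$ the same holds up to one logarithm. The upper bound is valid for every $\varepsilon$ and rests on a partition theorem: when $d\ge3$, any probability measure on the cube splits into $N$ pieces on which all 1-Lipschitz convex functions are simultaneously affine up to average error $O(N^{-2/d})$. For $d\ge2$ and all $\varepsilon$ below a constant, the optimal bias is $\exp\{-\Theta(\log p+\varepsilon p^{1/d})\}$. The lower bounds apply to every functional of the pooled law and the target basis moments, including penalized fits.

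## 1 INTRODUCTION

A structural link between two distributions can make their estimated discrepancy more precise. Ma et al. (2026) quantify this for EOT under the density ratio model (DRM) $dF_1/dF_0=\exp\{\theta^\top Q\}$. Their estimator, DRM-EOT, is efficient when the basis $Q$ is fixed and correct, and they compute its bias under local departures. On natural domain shifts the model is only approximate. Their theory leaves open fixed misspecification, shrinking regularization, and data-driven choice of $Q$.

An obvious response to misspecification is to enlarge the basis and learn it from unlabeled data. How much bias can the best such choice remove?

Let $B(p,\varepsilon)$ be the smallest worst-case population bias of DRM-EOT when its $p$ basis functions may be any deterministic function of the pooled law. The worst case is over pairs on $[-1,1]^d$ with density ratio in $[1/3,3]$, with quadratic cost and fixed sampling fractions. We prove

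$$
\boxed{B(p,\varepsilon)\asymp p^{-2/d}\qquad(d\ge3,\ \ 0\le\varepsilon\le c\,p^{-2/d}).}\tag{1}
$$

A grid with $p$ cells and Lipschitz continuity of the cost give only $p^{-1/d}$. Doubling that exponent is difficult because transport potentials can have kinks, and the pooled law can concentrate near them. The location of the kinks depends on the group labels, which the basis does not see.

We make three contributions.

1. We prove a partition theorem for arbitrary measures on the cube that controls all Lipschitz convex functions at once. It gives a continuous basis with bias $O(p^{-2/d})$ for every $\varepsilon\ge0$ when $d\ge3$, with an extra logarithm when $d=2$.
2. We show that no basis improves this order when $\varepsilon\le cp^{-2/d}$.
3. For $d\ge2$ and $\varepsilon$ below a constant, we show that $B(p,\varepsilon)=\exp\{-\Theta(\log p+\varepsilon p^{1/d})\}$. At fixed small $\varepsilon$, bias $n^{-1/2}$ therefore requires of order $(\varepsilon^{-1}\log n)^d$ basis functions for large $n$, and this many suffice.

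## 2 RELATED WORK

**Regularized OT and sampling error.** Leung et al. (2026) show that, for $d\ge5$ and $\varepsilon\le1$, the minimax error for quadratic EOT is $\min\{n^{-2/d},n^{-1/2}\varepsilon^{1-d/4}\}$ up to logarithms. We study an error that persists at infinite sample size. Our weak-regularization lower bound perturbs a uniform law on separated points, as they and Manole & Niles-Weed (2024) do. Our lower bound for larger $\varepsilon$ needs a different construction.

**Density ratios and basis choice.** Empirical likelihood for the DRM is developed by Qin (1998). Zhang & Chen (2022) learn a basis from several related populations. Ma et al. (2026) express the efficiency gain and local bias for EOT through an $L^2$ projection residual. We control global bias through an $L^1$ residual and optimize over the basis.

**Approximation of convex functions.** Konovalov & Maiorov (2010) determine the Kolmogorov widths of Lipschitz convex functions in $L^1$ of Lebesgue measure. Theorem 1 gives the order $p^{-2/d}$ as an upper bound in $L^1$ of every probability measure on the cube, for $d\ge3$, with a constant independent of the measure. Kartowsky & Tal (2019) obtain this exponent for merging the outputs of an arbitrary channel while nearly preserving one convex functional, mutual information. We need a single partition for all convex functionals.

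Our proof borrows three ideas. The map $x\mapsto x+\nabla f(x)$ is Minty's (1962) parametrization, and is close to Dudley's (1974) approximation of convex bodies. Exchanging quantifiers to find one good piece at a time follows the reweighting arguments of Chazelle & Welzl (1989) and Matoušek (1992). Uniformity comes from chaining with the entropy bound of Bronshtein (1976).

## 3 MISSPECIFIED EOT ESTIMATION

### 3.1 Transport target and population fit

**Assumption 1.** *All distributions are supported in $K=[-1,1]^d$ with $d\ge2$. The sampling fractions $\rho_0,\rho_1\in(0,1)$ sum to one. A basis of size $p\ge1$ is a vector $Q=(1,q_1,\dots,q_p)^\top$ of continuous functions on $K$, possibly linearly dependent.*

Positive constants $c,C,\varepsilon_0$ depend only on $d$ and $\rho_0$, and $C_d$ only on $d$. They may change between occurrences. For a pair $F=(F_0,F_1)$ and $\varepsilon\ge0$, let

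$$
\Psi_\varepsilon(F)=\inf_{\pi\in\Pi(F_0,F_1)}\Big\{\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|F_0\otimes F_1)\Big\},
$$

where the entropy term is omitted at $\varepsilon=0$.

The pooled law is $H=\rho_0F_0+\rho_1F_1$. Put $r_\theta=\exp(\theta^\top Q)$ and $\omega_\theta=\rho_0+\rho_1r_\theta$. The DRM fit maximizes

$$
\rho_1\int\theta^\top Q\,dF_1-\int\log\omega_\theta\,dH.\tag{2}
$$

A maximizer defines the fitted pair $F^Q=(H/\omega_\theta,\ r_\theta H/\omega_\theta)$. At the empirical marginals, with $\rho_g=n_g/n$, the value $\Psi_\varepsilon(F^Q)$ is DRM-EOT and $\Psi_\varepsilon(F)$ is the nonparametric estimator NP-EOT.

Call two pairs *$Q$-equivalent* if they have the same pooled law and the same target moments $\int Q\,dF_1$. Equivalent pairs have the same fit. The score equations for (2) show that $F^Q$ is equivalent to $F$.

### 3.2 Learned bases and worst-case bias

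Let $\mathcal P(H)$ be the set of pairs with pooled law $H$ and $F_0/3\le F_1\le3F_0$. The fitted pair exists and is unique on this class (Appendix A). Define

$$
B(p,\varepsilon)=\sup_H\ \inf_{Q\text{ of size }p}\ \sup_{F\in\mathcal P(H)}\big|\Psi_\varepsilon(F^Q)-\Psi_\varepsilon(F)\big|.\tag{3}
$$

The basis is chosen after $H$. This covers polynomials and splines, as well as the population versions of principal components and other continuous unsupervised features.

If two equivalent pairs have costs that differ by $\Delta$, any functional of $(H,\int Q\,dF_1)$ errs by at least $\Delta/2$ at one of them. Both of our lower bounds have this form.

## 4 BIAS GEOMETRY

### 4.1 From bias to approximation of potentials

For $\varepsilon>0$, let $\mathcal C_\varepsilon$ consist of the functions $f(x)=\varepsilon\log\int e^{\langle x,y\rangle/\varepsilon}dm(y)$, where $m$ is a probability measure on $K$. These are convex and $\sqrt d$-Lipschitz. Let $\mathcal C_0$ consist of all convex $\sqrt d$-Lipschitz functions on $K$.

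**Lemma 1 (Global residual bound).** *Under Assumption 1, if $F$ and $G$ are $Q$-equivalent with pooled law $H$, then for every $\varepsilon\ge0$,*

$$
|\Psi_\varepsilon(F)-\Psi_\varepsilon(G)|\le\frac1{\rho_0\rho_1}\sup_{f\in\mathcal C_\varepsilon}\operatorname{dist}_{L^1(H)}\big(\tfrac12|x|^2-f,\ \operatorname{span}Q\big).
$$

Appendix A gives the proof.

### 4.2 One partition for all convex functions

Let $\mathcal C$ be the class of convex 1-Lipschitz functions on $K$. For a finite measure $\nu$ with mass $|\nu|$ and barycenter $\bar x_\nu$, define the Jensen gap

$$
J(f,\nu)=\int f\,d\nu-|\nu|\,f(\bar x_\nu),\qquad J(f,0)=0.
$$

For $f\in\mathcal C$, this is the $L^1(\nu)$ error of a supporting affine function at $\bar x_\nu$. Write

$$
R_d(N)=N^{-2/d}\quad(d\ge3),\qquad R_2(N)=N^{-1}\log(2N).
$$

**Theorem 1 (Simultaneous convex partition).** *Let $d\ge2$ and $N\ge1$. For every probability measure $H$ on $K$, there are continuous functions $w_1,\dots,w_N\ge0$ with $\sum_tw_t=1$ such that*

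$$
\boxed{\sup_{f\in\mathcal C}\ \sum_{t=1}^NJ(f,w_tH)\le C_dR_d(N).}\tag{4}
$$

*Proof sketch.* Points that are close after the map $x\mapsto x+\nabla f(x)$ have a quadratically small Jensen gap. Pigeonholing therefore finds a good piece for each $f$. The gap is bounded by a linear functional of $\nabla f$, so the minimax theorem gives one random piece that is good in expectation for every $f$. We extract such pieces successively and apply martingale chaining. Appendix B gives the full proof. □

With $N=\lfloor p/(d+1)\rfloor$, the *partition basis* consists of the intercept and the functions $w_t(x)$ and $w_t(x)x_i$, for $t\le N$ and $i\le d$. For $p\le d$ we use only the intercept. The span approximates every $f\in\mathcal C$ within $C_dR_d(p)$ in $L^1(H)$ (Appendix C).

No space chosen independently of $H$ has this property. For a finite-dimensional $V\subset C(K)$,

$$
\sup_H\operatorname{dist}_{L^1(H)}(f,V)=\operatorname{dist}_{C(K)}(f,V).
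$$

To see this, take $H=|\sigma|$ for a norm-one annihilator $\sigma$ of $V$ that attains the right side. Siegel & Xu (2024) show that unit-slope ReLU ridge functions have $L^2$ Kolmogorov $p$-width at least $cp^{-3/(2d)}$ on the unit ball. A fixed space therefore has at least this error for some $f$ and $H$.

## 5 ATTAINABLE BIAS AND LOWER BOUNDS

### 5.1 Exact order under weak regularization

**Theorem 2 (Optimal learned bases).** *Under Assumption 1, the following hold for every $p\ge1$.*

*(a) Let $Q$ be the partition basis for $H$. For every $\varepsilon\ge0$ and every pair $F$ with pooled law $H$ whose fit exists,*

$$
|\Psi_\varepsilon(F^Q)-\Psi_\varepsilon(F)|\le\frac{C_d}{\rho_0\rho_1}R_d(p).
$$

*(b) Let $0\le\varepsilon\le cp^{-2/d}$. There is a finitely supported $H$ such that, for every basis $Q$ of size $p$, some two $Q$-equivalent pairs in $\mathcal P(H)$ have costs that differ by at least $cp^{-2/d}$.*

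*In particular, (1) holds. For $d=2$ it holds up to a factor $\log(2p)$.*

Appendix C gives the proof. Part (a) needs no bound on the density ratio, so it also applies to empirical marginals. If the partition basis is built from the pooled sample, then on every dataset and for all $\varepsilon\ge0$,

$$
\big|\widehat\Psi^{\rm DRM}_\varepsilon-\widehat\Psi^{\rm NP}_\varepsilon\big|\le\frac{C_d\,n^2}{n_0n_1}R_d(p).
$$

Here we follow Ma et al. (2026) in returning NP-EOT when the fit does not exist.

### 5.2 Regularization–complexity trade-off

Regularization makes the potentials analytic, so the bias eventually decays faster than any power of $p$. The next theorem shows when this begins and how fast it proceeds.

**Theorem 3 (Joint dependence on basis size and regularization).** *Under Assumption 1, there is $\varepsilon_0\in(0,1/2]$ such that, for all $p\ge1$ and $0\le\varepsilon\le\varepsilon_0$,*

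$$
\boxed{c\,p^{-C}e^{-C\varepsilon p^{1/d}}\le B(p,\varepsilon)\le C\,p^{-c}e^{-c\varepsilon p^{1/d}}.}\tag{5}
$$

*The lower bound is witnessed by two $Q$-equivalent pairs in $\mathcal P(H)$, for a finitely supported $H$ that does not depend on $Q$.*

*Proof sketch.* Polynomial approximation and Theorem 2(a) give the upper bound. For the lower bound, $H$ has $d+2$ heavy atoms and a light grid. Changing how $H$ is split between the groups moves the corner of a log-sum-exp potential across the grid. If a basis approximates all these local translates, analytic continuation forces it to approximate every translate. Fourier analysis then shows that it approximates every function on the grid, which its dimension forbids. Appendix D gives the full proof. □

**Corollary 1 (Required basis size).** *Under Assumption 1, let $p^\star(\delta,\varepsilon)$ be the least $p$ with $B(p,\varepsilon)\le\delta$, where $\delta>0$. Then*

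$$
p^\star(\delta,\varepsilon)\asymp
\begin{cases}
\delta^{-d/2},& d\ge3,\ \ 0\le\varepsilon\le\delta\le c,\\[2pt]
\{\varepsilon^{-1}\log(1/\delta)\}^d,& d\ge2,\ \ 0<\varepsilon\le\varepsilon_0,\ \ \delta\le\varepsilon^C.
\end{cases}
$$

*Proof.* The first line inverts Theorem 2. In the second line, sufficiency follows from the upper bound in (5). For necessity, put $x=\varepsilon p^{1/d}$, so that $\log p\le d\{x+\log(1/\varepsilon)\}$. If $B(p,\varepsilon)\le\delta$, then (5) gives $\log(1/\delta)\le C'\{x+\log(1/\varepsilon)\}$. For $\delta\le\varepsilon^{2C'}$, this forces $x\ge\log(1/\delta)/(2C')$. □

For $d\ge5$, sampling error changes regime at $n\asymp\varepsilon^{-d/2}$ (Leung et al., 2026). By (5), misspecification bias is still polynomially large at the much larger scale $p\asymp\varepsilon^{-d}$, whichever basis is learned.

## 6 DISCUSSION AND LIMITATIONS

The results describe what unsupervised basis design can guarantee when the DRM is a working model. The hard pairs have finite support and density ratio in $[1/3,3]$, so the obstruction comes from neither poor overlap nor separation. A penalty on $\theta$ cannot remove it, because the penalized fit still depends only on $H$ and the target moments.

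The exact order is established only for $d\ge3$ and $\varepsilon\le cp^{-2/d}$. We do not know whether the logarithm for $d=2$ is necessary. For $p^{-2/d}\ll\varepsilon\lesssim p^{-1/d}$, Theorem 3 shows polynomial decay but does not identify the exponent. Its constants are unmatched, and it requires $\varepsilon\le\varepsilon_0$.

The lower bounds let the pair depend on the basis. They do not cover bases selected using the group labels, or the average performance of a randomized basis at a fixed pair. Theorem 1 is an existence result, and we give no efficient algorithm for the partition.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the proofs. No claim relies on numerical computation.

## A THE POPULATION FIT AND LEMMA 1

**Existence and uniqueness.** Criterion (2) equals

$$
\rho_0\int\log(1/\omega_\theta)\,dF_0+\rho_1\int\log(r_\theta/\omega_\theta)\,dF_1.
$$

The two integrands are at most $C-(\theta^\top Q)_+$ and $C-(\theta^\top Q)_-$. On $\mathcal P(H)$ we have $F_g\ge H/3$, so the criterion is at most $C-c\|\theta^\top Q\|_{L^1(H)}$. It is thus coercive on the finite-dimensional space $\operatorname{span}Q\subset L^1(H)$. It is also continuous and strictly concave there, so it has a unique maximizer in that space.

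**Proof of Lemma 1.** For $\varepsilon>0$, EOT duality (see Feydy et al., 2019) states that

$$
\Psi_\varepsilon(\mu,\nu)=\sup_{u,v\in C(K)}\Big\{\int u\,d\mu+\int v\,d\nu-\varepsilon\iint\big(e^{(u(x)+v(y)-|x-y|^2/2)/\varepsilon}-1\big)\,d\mu\,d\nu\Big\}.\tag{A.1}
$$

For fixed $v$, an optimal $u$ is

$$
u(x)=-\varepsilon\log\int e^{(v(y)-|x-y|^2/2)/\varepsilon}\,d\nu(y),
$$

and the last term of (A.1) then vanishes. This $u$ does not depend on $\mu$. Up to a constant, it equals $|x|^2/2-f$ for some $f\in\mathcal C_\varepsilon$. Hence

$$
|\Psi_\varepsilon(\mu,\nu)-\Psi_\varepsilon(\mu',\nu)|\le\sup_{f\in\mathcal C_\varepsilon}\Big|\int(\tfrac12|x|^2-f)\,d(\mu-\mu')\Big|.
$$

Kantorovich duality gives the same inequality at $\varepsilon=0$.

Now change the two marginals one at a time. For equivalent pairs, each $F_g-G_g$ annihilates $\operatorname{span}Q$ and has $H$-density bounded in absolute value by $1/\rho_g$. Since $1/\rho_0+1/\rho_1=1/(\rho_0\rho_1)$, the lemma follows. □

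## B PROOF OF THEOREM 1

Constants in this appendix depend only on $d$. Adding a constant to $f$ does not change $J$, so we normalize $f(0)=0$. Each $f\in\mathcal C$ has a convex 1-Lipschitz extension to $\mathbb R^d$, and hence a subgradient of norm at most one at every point of $K$. We use two published results.

* *Bronshtein (1976).* For $0<\delta\le\sqrt d$, the normalized class $\mathcal C$ has a sup-norm $\delta$-net of log-cardinality at most $C\delta^{-d/2}$.
* *Freedman (1975).* Suppose a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $v$. Its final value satisfies $\Pr(|Z|\ge x)\le2\exp\{-x^2/(2v+2bx)\}$.

By a union bound and integration, the expected maximum of $L\ge2$ such variables $|Z|$ is at most $C(\sqrt{v\log L}+b\log L)$.

**Step 1: one random piece.** Let $M\ge1$ be an integer, and let $\mu$ have finite support $X\subset K$ and mass at least $1/2$. We construct a random measure $\nu\le\mu$ of mass $1/(2M)$, taking finitely many values, such that

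$$
\mathbb E\,J(f,\nu)\le CM^{-1-2/d}\qquad\text{for all }f\in\mathcal C.\tag{B.1}
$$

For each $A\subset X$ with $\mu(A)\ge1/(2M)$, put $\nu_A=\mu|_A/\{2M\mu(A)\}$. Then $\nu_A\le\mu$. Let $\mathcal G$ be the compact convex set of all maps from $X$ to the closed unit ball. For $g\in\mathcal G$, define

$$
D(g,A)=\int\langle g(x),x-\bar x_{\nu_A}\rangle\,d\nu_A(x)
=\frac1{2|\nu_A|}\iint\langle g(x)-g(y),x-y\rangle\,d\nu_A\,d\nu_A.
$$

Fix $g$, and partition $[-2,2]^d$ into $\lfloor M^{1/d}\rfloor^d\le M$ cubes of diameter at most $CM^{-1/d}$. The preimage $A$ of some cube under $x\mapsto x+g(x)$ has $\mu(A)\ge1/(2M)$. For $x,y\in A$,

$$
\langle g(x)-g(y),x-y\rangle\le\tfrac14|x+g(x)-y-g(y)|^2\le CM^{-2/d}.
$$

Thus $\max_g\min_AD(g,A)\le CM^{-1-2/d}$.

The function $D$ is linear in $g$, and there are finitely many sets $A$. The minimax theorem therefore gives a distribution on $A$ with $\max_g\mathbb E\,D(g,A)\le CM^{-1-2/d}$. If $g$ is a selection of subgradients of $f$, convexity gives $J(f,\nu_A)\le D(g,A)$. This proves (B.1).

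**Step 2: half of the mass.** Let $\mu$ be a finitely supported probability measure. We show that there are $\nu_1,\dots,\nu_M$, each of mass $1/(2M)$, with

$$
\sum_t\nu_t\le\mu,\qquad\sup_{f\in\mathcal C}\sum_tJ(f,\nu_t)\le CR_d(M).\tag{B.2}
$$

Draw $\nu_t$ by applying Step 1 to $\mu-\sum_{s<t}\nu_s$, which has mass at least $1/2$. Write $\mathbb E_{t-1}$ for expectation given the earlier pieces. For every $f\in\mathcal C$ and every history,

$$
\sum_t\mathbb E_{t-1}J(f,\nu_t)\le a:=CM^{-2/d}.\tag{B.3}
$$

Set $Z(f)=\sum_t\{J(f,\nu_t)-\mathbb E_{t-1}J(f,\nu_t)\}$.

Suppose $f,f'\in\mathcal C$ and $\|f-f'\|_\infty\le\delta$. The difference $X_t=J(f,\nu_t)-J(f',\nu_t)$ satisfies $|X_t|\le\delta/M$. Because both gaps are nonnegative,

$$
X_t^2\le(\delta/M)\{J(f,\nu_t)+J(f',\nu_t)\}.
$$

So $Z(f)-Z(f')$ is the final value of a martingale with increments at most $2\delta/M$ and total conditional variance at most $2a\delta/M$.

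Take nets in $\mathcal C$ of radii $\delta_j=\sqrt d\,2^{-j}$, starting from $\{0\}$ at $j=0$. Stop at the first $j_*$ with $\delta_{j_*}\le M^{-2/d}$. The nearest net points to $f$ at levels $j-1$ and $j$ differ by at most $3\delta_j$, and there are at most $\exp(C\delta_j^{-d/2})$ such pairs. Replacing $f$ by its last net point changes $Z$ by at most $2\delta_{j_*}$. Summing the maximal inequality over the levels gives

$$
\mathbb E\sup_{f\in\mathcal C}|Z(f)|\le2\delta_{j_*}+C\sum_{j=1}^{j_*}\big(\sqrt{a\beta_j}+\beta_j\big),\qquad\beta_j=\frac{\delta_j^{1-d/2}}{M}.
$$

For $d\ge3$, the $\beta_j$ increase geometrically and $\beta_{j_*}\le CM^{-2/d}$. For $d=2$, there are $O(\log 2M)$ terms, each $O(1/M)$. In both cases the expectation is at most $CR_d(M)$. Together with (B.3), this shows that some realization satisfies (B.2).

**Step 3: all of the mass.** Let $H$ be finitely supported. The case $N<5$ is trivial, since $J(f,\nu)\le2\sqrt d\,|\nu|$. Otherwise put $M=\lfloor N/5\rfloor$.

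In round $i=0,\dots,\lfloor2\log_2M\rfloor$, the remaining measure has mass $2^{-i}$. Apply Step 2 to its normalization, with $M_i=\lfloor M2^{-i/2}\rfloor\ge1$ pieces. This round contributes at most

$$
C2^{-i}R_d(M_i)\le C2^{-i/2}R_d(M).
$$

The final remainder has mass at most $M^{-2}$ and forms one more piece. There are at most $M/(1-2^{-1/2})+1\le N$ pieces in total. After padding with zero measures, we have $H=\sum_{t\le N}\nu_t$ and $\sup_f\sum_tJ(f,\nu_t)\le CR_d(N)$.

**Step 4: general measures and continuous weights.** Choose a finite continuous partition of unity $(\kappa_z)$ on $K$, with $\kappa_z$ supported within distance $\eta=N^{-2/d}$ of a point $z\in K$. Apply Step 3 to

$$
H'=\sum_z\Big(\int\kappa_z\,dH\Big)\delta_z.
$$

Put $w_t'(z)=\nu_t(\{z\})/H'(\{z\})$, or $1/N$ if the denominator is zero. The functions $w_t=\sum_zw_t'(z)\kappa_z$ are continuous and nonnegative, and they sum to one.

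The measure $w_t'(z)\kappa_z(x)H(dx)$ couples $\nu_t$ with $w_tH$ and moves mass by at most $\eta$. Their barycenters are therefore within $\eta$, and their Jensen gaps differ by at most $2\eta|\nu_t|$. Summing over $t$ proves (4). □

## C PROOF OF THEOREM 2

**Part (a).** The case $p\le d$ is immediate from Lemma 1. Otherwise, for $f\in\mathcal C$, let $\ell_t$ be a supporting affine function at the barycenter of $w_tH$, or at any point if $w_tH=0$. Then $\sum_tw_t\ell_t\in\operatorname{span}Q$, and

$$
\Big\|f-\sum_tw_t\ell_t\Big\|_{L^1(H)}=\sum_t\int(f-\ell_t)\,w_t\,dH=\sum_tJ(f,w_tH)\le C_dR_d(p).
$$

The function $|x|^2/2$ and every member of $\mathcal C_\varepsilon$ belong to $\sqrt d\,\mathcal C$. Apply Lemma 1 with $G=F^Q$.

**Part (b).** Let $H$ be uniform on $N=2(p+1)$ points of $h\mathbb Z^d\cap K$, with $h\asymp p^{-1/d}$. Given $Q$, take an extreme point $\psi$ of the polytope

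$$
\Big\{\psi\in[-1,1]^N:\int\psi\,Q\,dH=0\Big\}.
$$

There are $p+1$ linear constraints, so at least $N/2$ coordinates of $\psi$ equal $\pm1$. Define

$$
G_0=(1-\rho_1\psi/2)H,\qquad G_1=(1+\rho_0\psi/2)H.
$$

This pair belongs to $\mathcal P(H)$ and is equivalent to $(H,H)$.

The total variation distance between $G_0$ and $G_1$ is $\frac14\int|\psi|\,dH\ge\frac18$. Every coupling $\pi$ therefore satisfies $\int\frac14|x-y|^2d\pi\ge h^2/32$. For $0<\varepsilon\le h^2$, the Gibbs variational inequality bounds the rest of the objective:

$$
\begin{aligned}
\int\tfrac14|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\|G_0\otimes G_1)
&\ge-\varepsilon\log\iint e^{-|x-y|^2/(4\varepsilon)}\,dG_0\,dG_1\\
&\ge-\varepsilon\log\Big(\frac3{2N}\sum_{k\in\mathbb Z^d}e^{-|k|^2/4}\Big)\ \ge\ \varepsilon\log N-C\varepsilon.
\end{aligned}
$$

The diagonal coupling gives $\Psi_\varepsilon(H,H)\le\varepsilon\log N$. Hence

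$$
\Psi_\varepsilon(G)-\Psi_\varepsilon(H,H)\ge h^2/32-C\varepsilon,
$$

and this also holds at $\varepsilon=0$. The right side is at least $h^2/64$ when $\varepsilon\le cp^{-2/d}$. □

## D PROOF OF THEOREM 3

### D.1 Upper bound

Let $\mathbb P_k$ denote the polynomials of degree less than $k$ in each variable. Suppose $f$ is holomorphic and bounded by $L$ on the product of $d$ filled ellipses with foci $\pm1$ and semi-axes $(R\pm R^{-1})/2$, where $1<R\le2$. Cauchy's estimate bounds its tensor Chebyshev coefficient of index $\alpha$ by $2^dLR^{-|\alpha|}$. Summing over the omitted indices gives Bernstein's bound

$$
\operatorname{dist}_{C(K)}(f,\mathbb P_k)\le C_dL(R-1)^{-d}R^{-k}.\tag{D.1}
$$

Let $f\in\mathcal C_\varepsilon$ with $0<\varepsilon\le1$. If $\|\operatorname{Im}z\|_1\le\varepsilon$, the integrand $e^{\langle z,y\rangle/\varepsilon}$ has argument in $[-1,1]$. So $f$ extends holomorphically to this region, with $|f(z)-f(\operatorname{Re}z)|\le C\varepsilon$. Apply (D.1) with $R=1+\varepsilon/d$ and $k=\lfloor p^{1/d}\rfloor$. For $\varepsilon\ge p^{-1/d}$, Lemma 1 gives

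$$
B(p,\varepsilon)\le C\varepsilon^{-d}e^{-c\varepsilon p^{1/d}}\le Cp\,e^{-c\varepsilon p^{1/d}}.
$$

Here $|x|^2\in\mathbb P_k$ once $k\ge3$, and smaller $p$ are absorbed into $C$.

Theorem 2(a) also gives $B(p,\varepsilon)\le Cp^{-1/d}$. The geometric mean of these two bounds, with weight $1/(2d+2)$ on the first, is $Cp^{-1/(2d)}e^{-c\varepsilon p^{1/d}}$. For $\varepsilon<p^{-1/d}$, the second bound alone suffices.

### D.2 Translates of log-sum-exp

Let $\Lambda(z)=\log(1+\sum_{i=1}^de^{z_i})$.

**Lemma 2.** *Fix $r\in(0,1]$. There are $\varepsilon_1\in(0,1]$ and $C_1>0$, depending only on $d$ and $r$, with the following property. Let $M\ge2$, and give $\Gamma=(r/M)\{0,\dots,M-1\}^d$ the uniform probability measure. Let $V$ be a proper subspace of $\mathbb R^\Gamma$ containing the constants. For $0<\varepsilon\le\varepsilon_1$,*

$$
\max_{\|s\|_\infty\le3dr}\operatorname{dist}_{L^1(\Gamma)}\big(\Lambda((\cdot-s)/\varepsilon),V\big)\ \ge\ \delta_*:=(\varepsilon/M)^{C_1}e^{-C_1\varepsilon M}.
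$$

*Proof.* Let $\|\cdot\|$ be the quotient norm of complex $L^1(\Gamma)$ modulo $V+iV$. On real functions it equals the distance to $V$. Suppose the maximum is at most some $\delta\in(0,1)$. It suffices to show that $\delta\ge\delta_*$.

*Extension to all translates.* Put $z_0=0$. For $s\in\mathbb R^{d+1}$, let $\Phi(s)$ be the class of

$$
z\mapsto\log\sum_{i=0}^de^{(z_i-s_i)/\varepsilon}.
$$

Adding the same number to every $s_i$ leaves this class unchanged. Sort the $s_i$, and call a gap between consecutive values *large* if it exceeds $3r$. If there is no large gap, then $|s_i-s_0|\le3dr$ for all $i$, so $\|\Phi(s)\|\le\delta$.

Suppose that $\|\Phi\|\le\delta_j\le C$ whenever there are at most $j$ large gaps, and let $s$ have $j+1$. Choose a large gap, of length $L$, and let $I$ be the set of indices above it. Put $s'=s-(L-3r)\mathbf 1_I$, and let $\Theta(\omega)$ be the class of

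$$
\log\Big(\sum_{i\notin I}e^{(z_i-s_i')/\varepsilon}+\omega\sum_{i\in I}e^{(z_i-s_i')/\varepsilon}\Big).
$$

The ratio of the second sum to the first is at most $de^{-2r/\varepsilon}$, which is at most $1/8$ for small $\varepsilon_1$. Thus $\Theta-\Theta(1)$ is holomorphic and bounded by $2\log2$ on $|\omega|<4$.

For $\omega\in[1,2]$ we have $\Theta(\omega)=\Phi(s'-\varepsilon(\log\omega)\mathbf 1_I)$, and this vector has at most $j$ large gaps. So $\|\Theta-\Theta(1)\|\le2\delta_j$ on $[1,2]$.

The two-constants theorem (Ransford, 1995, §4.3) gives an absolute $\gamma\in(0,1)$ with this property: a holomorphic function bounded by $1$ on $|\omega|<4$, and by $\eta$ on $[1,2]$, is bounded by $\eta^\gamma$ on $[0,1]$. Apply it to each norm-one linear functional of $(\Theta-\Theta(1))/(2\log 2)$. Since $\Phi(s)=\Theta(e^{-(L-3r)/\varepsilon})$, we obtain $\|\Phi(s)\|\le C\delta_j^\gamma$.

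There are only $d$ gaps, so induction yields

$$
\sup_{u\in\mathbb R^d}\|\Lambda(\cdot/\varepsilon-u)\|\le C\delta^{\gamma^d}.\tag{D.2}
$$

*Extraction of plane waves.* Differentiation gives

$$
\ell(z):=(-1)^{d+1}\partial_1\cdots\partial_d\Big(\sum_i\partial_i\Big)\Lambda(z)=\frac{d!\,e^{z_1+\dots+z_d}}{(1+\sum_ie^{z_i})^{d+1}}.
$$

Every derivative of $\Lambda$ of positive order is bounded. Difference quotients of step $\eta$ and (D.2) therefore give

$$
\|\ell(\cdot/\varepsilon-u)\|\le C\big(\eta+\eta^{-d-1}\delta^{\gamma^d}\big).
$$

With $\beta=\gamma^d/(d+2)$ and $\eta=\delta^\beta$, this is at most $C\delta^\beta$.

The function $\ell$ is the density of $(\log Y_i-\log Y_0)_{i=1}^d$ for independent standard exponential variables $Y_i$. It puts mass at most $2de^{-x}$ outside $[-x,x]^d$. Its characteristic function is

$$
\chi(\xi)=\mathbb E\,Y_0^{-i\sum_j\xi_j}\prod_{j=1}^d\mathbb E\,Y_j^{i\xi_j}.
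$$

Since $|\mathbb E\,Y_0^{it}|^2=\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$, we have $|\chi(\xi)|\ge e^{-\pi\|\xi\|_1}$.

For $\xi\in(2\pi/r)\{0,\dots,M-1\}^d$,

$$
\chi(-\varepsilon\xi)\,e^{i\langle\xi,z\rangle}=\int\ell(z/\varepsilon-u)\,e^{i\varepsilon\langle\xi,u\rangle}\,du.
$$

The region $\|u\|_\infty>r/\varepsilon+\log(1/\delta)$ contributes at most $2d\delta$, uniformly on $\Gamma$. Consequently,

$$
\|e^{i\langle\xi,\cdot\rangle}\|\le Ce^{C\varepsilon M}\{\varepsilon^{-1}+\log(1/\delta)\}^d\delta^\beta\le C\varepsilon^{-d}e^{C\varepsilon M}\delta^{\beta/2}.\tag{D.3}
$$

These $M^d$ plane waves form an orthonormal basis on $\Gamma$. Because $V$ is proper, some function has both $L^1$ norm and quotient norm equal to one. Its Fourier coefficients have modulus at most one, so some plane wave has quotient norm at least $M^{-d}$. Comparison with (D.3) proves the lemma, with constant factors absorbed using $\varepsilon/M\le1/2$. □

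### D.3 Many potentials with one pooled law

Let $\varepsilon>0$. We construct pairs indexed by a translation parameter $s$, all with the same pooled law.

**Heavy atoms.** Fix unit vectors $b,a_0,\dots,a_d$ such that the $a_i$ are affinely independent and

$$
\langle a_i,b\rangle<\langle a_0,b\rangle<0\qquad(1\le i\le d).
$$

Since $d\ge2$, generic points of an open hemisphere satisfy this after relabeling. Write $\mathcal A=\{a_0,\dots,a_d,b\}$.

Let $U$ be a small closed cube centered at zero, with $2U$ inside the open unit ball. For $s\in U$, define

$$
\alpha(a_i)=\langle a_i,s\rangle,\qquad\alpha(x)=\langle x-a_0,b\rangle+\langle a_0,s\rangle\quad(x\in\{b\}\cup2U),
$$

and set $S(x,y)=\langle x,y\rangle-\alpha(x)$. If $U$ is small enough, there is $\kappa>0$ such that, for all $s\in U$:

1. $S(x,a_j)\le S(a_j,a_j)-\kappa$ for each $j$ and all $x\in(\mathcal A\cup2U)\setminus\{a_j\}$.
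2. $S(x,b)=S(a_0,b)$ for $x\in\{b\}\cup2U$, and $S(a_i,b)\le S(a_0,b)-\kappa$ for $i\ge1$.
3. $S(x,y)\le S(a_0,y)-\kappa$ for $x\in\{b\}\cup2U$ and $y\in U$.

The equality in property 2 holds by definition. The inequalities follow by continuity from the values at $s=0$:

$$
S(a_i,y)=\langle a_i,y\rangle,\qquad S(b,y)=\langle b,y\rangle-1+\langle a_0,b\rangle,\qquad S(0,y)=\langle a_0,b\rangle.
$$

**Light grid.** Let $A$ be the invertible matrix with rows $a_i-a_0$. Fix $r\in(0,1]$ with $A^{-1}[-3dr,3dr]^d\subset U$. For $y\in U$, put

$$
m(y)=1+e^{\langle b-a_0,\,y-b\rangle/\varepsilon},\qquad z(y)=Ay-\varepsilon\log m(y)\,\mathbf 1.
$$

Neither function depends on $s$. Since $\langle b-a_0,y-b\rangle=S(b,y)-S(a_0,y)$, property 3 gives $1\le m\le2$.

For $\varepsilon\le r$ and $\zeta\in[0,r]^d$, the map $y\mapsto A^{-1}(\zeta+\varepsilon\log m(y)\mathbf 1)$ sends $U$ into itself. Brouwer's theorem gives $y\in U$ with $z(y)=\zeta$.

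Set $k=\lceil p^{1/d}\rceil+2$ and $M=2k$. Let $T\subset U$ contain one preimage of each point of the grid $\Gamma$ in Lemma 2, and let $\tau$ be uniform on $T$. For a small constant $c_1$, define

$$
t=c_1\varepsilon\delta_*,\qquad\lambda=\sum_{x\in\mathcal A}\delta_x+t\tau.
$$

**Marginals.** Define

$$
f(y)=\varepsilon\log\int e^{S(x,y)/\varepsilon}d\lambda(x),\qquad P(x,y)=e^{(S(x,y)-f(y))/\varepsilon},
$$

and let $(P\varphi)(x)=\int P(x,y)\varphi(y)\,d\lambda(y)$. This operator preserves $\lambda$-integrals. On $\mathcal A\cup T$, properties 1–3 give $0\le P\le1$ and

$$
P(x,a_j)=\mathbf 1_{\{a_j\}}(x)+O(e^{-\kappa/\varepsilon}),\qquad P(x,b)=\tfrac12\mathbf 1_{\{a_0,b\}\cup T}(x)+O(t+e^{-\kappa/\varepsilon}).
$$

The points $y\in T$ have total $\lambda$-mass $t$. In the sup-norm operator norm, we therefore have $\|P-P_0\|\le C(t+e^{-\kappa/\varepsilon})$, where

$$
P_0\varphi=\varphi\,\mathbf 1_{\{a_0,\dots,a_d\}}+\tfrac12\varphi(b)\,\mathbf 1_{\{a_0,b\}\cup T}.
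$$

The operator $\rho_1I+\rho_0P_0$ has an inverse of norm at most $C$: solve first at $b$, and then separately at every other point. Put

$$
h=(\rho_1I+\rho_0P_0)1,\qquad Z=\int h\,d\lambda\asymp1,\qquad H=h\lambda/Z.
$$

The law $H$ depends on neither $s$ nor $Q$.

For small $c_1$ and $\varepsilon_0$, a Neumann series shows that

$$
\varphi_1=(\rho_1I+\rho_0P)^{-1}h,\qquad\varphi_0=P\varphi_1
$$

are well defined and uniformly within $1/20$ of $1$ and $P_01$, respectively. Thus

$$
0.95\le\varphi_1\le1.05,\qquad0.45\le\varphi_0\le1.55.\tag{D.4}
$$

The measures $F_g=\varphi_g\lambda/Z$ have equal masses and satisfy $\rho_0F_0+\rho_1F_1=H$. They are therefore probability measures, and $F\in\mathcal P(H)$.

**Potentials.** The measure $\pi=Z^{-1}P(x,y)\varphi_1(y)\,\lambda(dx)\lambda(dy)$ couples $F_0$ and $F_1$. Its density with respect to $F_0\otimes F_1$ is

$$
W(x,y)=\frac{ZP(x,y)}{\varphi_0(x)}=e^{(u(x)+v(y)-|x-y|^2/2)/\varepsilon}\le C,
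$$

where

$$
u(x)=\tfrac12|x|^2-\alpha(x)-\varepsilon\log\{\varphi_0(x)/Z\},\qquad v(y)=\tfrac12|y|^2-f(y).
$$

For $y\in T$, property 3 shows that the grid contributes a relative error $O(t)$ to the integral defining $f(y)$. Factoring the sum over $\mathcal A$ gives

$$
f(y)=\langle a_0,y-s\rangle+\varepsilon\log m(y)+\varepsilon\Lambda\big((z(y)-As)/\varepsilon\big)+O(t).\tag{D.5}
$$

For $x\in T$,

$$
\varphi_0(x)=P(x,b)\varphi_1(b)+\sum_{j=0}^dP(x,a_j)\varphi_1(a_j)+O(t).
$$

By property 2, the first term is constant in $x$, and it is at least $1/3$ for small $c_1$ and $\varepsilon_0$. The sum consists of exponentials of affine functions of $x$. By property 1, its modulus is at most $Ce^{-\kappa/\varepsilon}$ for all complex $x$ with $\operatorname{Re}x\in2U$.

Factor out the first term, take logarithms, and apply (D.1) on the rescaled cube $U$ with $R=2$. Since $\alpha$ is affine on $U$ and $k\ge3$, we obtain

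$$
\operatorname{dist}_{L^\infty(\tau)}(u,\mathbb P_k)\le C\big(t+e^{-\kappa/\varepsilon}2^{-k}\big).\tag{D.6}
$$

### D.4 Two equivalent pairs with different costs

Let $Q$ be any basis of size $p$. Let $V$ be the span on $T$ of $Q$, $\log m$, and $\mathbb P_k$. Its dimension is at most $p+2+k^d\le2k^d<M^d$.

Identify $T$ with $\Gamma$ through $z$. Lemma 2 gives $s\in U$ such that $\Lambda((z-As)/\varepsilon)$ has $L^1(\tau)$ distance at least $\delta_*$ from $V$. Take the pair $F$ constructed for this $s$. By (D.5) and (D.6),

$$
\operatorname{dist}_{L^1(\tau)}(\rho_1u-\rho_0v,\,V)\ge\rho_0\varepsilon\delta_*-Ct-Ce^{-\kappa/\varepsilon}2^{-k}.
$$

The ratio of the last term to $\varepsilon\delta_*$ is

$$
C\big(\varepsilon^{-C_1-1}e^{-\kappa/\varepsilon}\big)\big((2k)^{C_1}e^{2C_1\varepsilon k}2^{-k}\big),
$$

which tends to zero as $\varepsilon\to0$, uniformly in $k$. For small $c_1$ and $\varepsilon_0$, the distance is therefore at least $\rho_0\varepsilon\delta_*/2$.

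By $L^1$–$L^\infty$ duality, there is $\psi:T\to[-1,1]$ that is $\tau$-orthogonal to $V$ and satisfies

$$
\int(\rho_1u-\rho_0v)\,\psi\,d\tau\ge\rho_0\varepsilon\delta_*/2.
$$

Set

$$
\sigma=\frac{t\,\psi\,\tau}{20Z},\qquad G_0=F_0+\rho_1\sigma,\qquad G_1=F_1-\rho_0\sigma.
$$

The pair $G$ is $Q$-equivalent to $F$. By (D.4), its densities with respect to $\lambda/Z$ lie in $[0.4,1.6]$ and $[0.9,1.1]$. Hence $G\in\mathcal P(H)$.

Evaluating the primal objective at $\pi$ gives $\Psi_\varepsilon(F)\le\int u\,dF_0+\int v\,dF_1$. The density $W$ integrates to one against either marginal of $F$, and $\sigma$ has total mass zero. Thus

$$
\iint W\,dG_0\,dG_1=1-\rho_0\rho_1\iint W\,d\sigma\,d\sigma=1+O(t^2).
$$

Extend $u$ and $v$ continuously from the finite support and insert them into (A.1) for $G$. This gives

$$
\Psi_\varepsilon(G)-\Psi_\varepsilon(F)\ge\int(\rho_1u-\rho_0v)\,d\sigma-Ct^2\ge c\,t\,\varepsilon\delta_*-Ct^2.
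$$

These constants do not depend on $c_1$. Fixing $c_1$ small enough makes the difference at least a constant multiple of $(\varepsilon\delta_*)^2$.

If $\varepsilon>cp^{-2/d}$, then $M\asymp p^{1/d}$ gives

$$
(\varepsilon\delta_*)^2\ge c\,p^{-C}e^{-C\varepsilon p^{1/d}}.
$$

If $0\le\varepsilon\le cp^{-2/d}$, Theorem 2(b) applies instead. This proves the lower bound in (5). □
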